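# How far can the gradient complexity of Metropolized Hamiltonian Monte Carlo be improved under isoperimetry?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider targets on $\mathbb R^d$ that satisfy Cheeger's inequality with coefficient $\psi$ and whose potential is $L$-smooth with an $L^{3/2}$-Lipschitz Hessian in Frobenius norm. Let $\kappa=L/\psi^2$ and $\ell=\log(M/\epsilon)$, where $M\ge2$ is the warmness of the start and $\epsilon\le1/10$ is the total variation error. We omit powers of $\log(\kappa d)$, assume that $\kappa$ and $d$ exceed a fixed such power, and take $\ell\le d$. Chen, Gatmiry and Jiang showed that Metropolized Hamiltonian Monte Carlo (HMC) needs at most $\kappa d^{1/4}\ell^{7/4}$ gradient evaluations. We prove that every fixed choice of step size and trajectory length needs $\kappa d^{1/4}\ell^{5/4}$ on some target, and we give a matching upper bound for $\ell\le\sqrt d$. Every deterministic or random schedule of parameters, chosen independently of the target and the state, needs $\kappa d^{1/4}\ell^{3/4}$. Thus randomized trajectory lengths cannot improve the factor $\kappa d^{1/4}$ under isoperimetry alone. Finally, every sampling algorithm with a fixed query budget needs $\kappa\log(1/\epsilon)$ queries, even from a known 2-warm Gaussian start.

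## 1 Introduction

Metropolized HMC proposes a move by integrating Hamiltonian dynamics with $K$ leapfrog steps of size $\eta$, and corrects the integration error with an accept–reject test [Nea11]. Its appeal is that momentum carries the proposal much farther than a random walk would travel at the same cost.

Chen, Gatmiry and Jiang [CGJ23] quantified this advantage without assuming log-concavity. Under smoothness, a Frobenius-Lipschitz Hessian and Cheeger's inequality, their gradient complexity is

$$\tilde O\big(\kappa\,d^{1/4}\,\ell^{7/4}\big),\qquad \kappa=L/\psi^2,\quad \ell=\log(M/\epsilon).$$

Here and below, tildes hide powers of $\log(\kappa d)$, never powers of $\ell$.

This bound raises two questions. First, it uses trajectories of duration about $L^{-1/2}$, so the chain still moves diffusively on larger scales. On Gaussian targets, longer trajectories of random duration replace $\kappa$ by $\sqrt\kappa$. Can they help under isoperimetry alone? Second, the power of $\ell$ determines the cost of a poor start or a small error tolerance. What is the correct power, and how much of it must every algorithm pay?

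We address both questions with one family of targets. It consists of a chain of random mazes that an algorithm can explore only at diffusive speed and, for the most part, only one at a time.

### 1.1 Related work

The step size $d^{-1/4}$ appears in the scaling limit for product targets [BPRSS13]. Warm-start lower bounds for the Metropolis-adjusted Langevin algorithm, which is the case $K=1$, are proved in [CLACLR21, WSC22]. Lee, Shen and Tian [LST21] bound the relaxation time of fixed-parameter HMC from below on Gaussians. They use resonance and a set of exponentially small mass on which proposals are rejected. Our Lemma 4(b) adapts the second idea to sets of mass about $e^{-\ell}$.

Random durations remove resonance and give complexity $\tilde O(\sqrt\kappa\,d^{1/4})$ on Gaussians at fixed accuracy [AGS24]. Bou-Rabee [BR26] proves acceleration for strongly log-concave targets with a Lipschitz Hessian. He also gives lower bounds for randomized HMC: order $\kappa^{1/2}$ on Gaussians, and $\tilde\Omega(\kappa^{2/3})$ for a prescribed step size when the Hessian may be discontinuous. Oberdörster [Obe26] combines acceleration with the $d^{1/4}$ rate for an adjusted kinetic Langevin sampler on strongly log-concave targets.

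For unrestricted algorithms, lower bounds are known for log-concave targets [CDLLN23] and for targets without isoperimetry [HZ25]. The closest result is by Zhou and Suzuki [ZS26]. Under a log-Sobolev inequality, they prove a lower bound linear in the corresponding condition number, from a constant warm start and in polylogarithmic dimension. They leave the joint dependence on dimension, condition number and accuracy open. At constant accuracy, our Theorem 3 is a counterpart of their result for the Cheeger coefficient, with logarithmic losses. Its new feature is the factor $\log(1/\epsilon)$.

Our construction borrows three ideas: hiding an exit in a locally tree-like graph [CCDFGS03], revealing coordinates sequentially [CDHS20], and a direct product argument for games with separate query budgets [Sha03]. Our upper bound follows the method of [CGJ23] with sharper moment estimates.

### 1.2 Our contribution

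We determine the minimax gradient complexity of fixed-parameter HMC jointly in $\kappa$, $d$ and $\ell$, for $\ell\le\sqrt d$. Up to logarithms, the bound of [CGJ23] can be improved by exactly $\ell^{1/2}$.

We also show that its factor $\kappa d^{1/4}$ is necessary for every state-independent tuning, including random step sizes and arbitrarily long trajectories. From a constant warm start, its iteration count $\kappa\log(1/\epsilon)$ is a lower bound on the query budget of every algorithm.

| Sampler | Source | Bound | Setting |
|---|---|---|---|
| HMC, fixed $K,\eta$ | [CGJ23] | $\tilde O(\kappa d^{1/4}\ell^{7/4})$ | $\ell\le d$ |
| HMC, fixed $K,\eta$ | Theorem 1 | $\tilde O(\kappa d^{1/4}\ell^{5/4})$ | $\ell\le\sqrt d$ |
| HMC, fixed $K,\eta$ | Theorem 1 | $\tilde\Omega(\kappa d^{1/4}\ell^{5/4})$ | $\ell\le d$ |
| HMC, random $K$ | [BR26] | $\tilde\Omega(\kappa^{2/3})$ | discontinuous Hessian |
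| HMC, state-independent schedule | Theorem 2 | $\tilde\Omega(\kappa d^{1/4}\ell^{3/4})$ | $\ell\le d$ |
| Any algorithm | [ZS26] | $\Omega(\kappa)$ | log-Sobolev condition number |
| Any algorithm, fixed budget | Theorem 3 | $\tilde\Omega(\kappa\log(1/\epsilon))$ | $M=2$, $\ell\le d$ |

*Table 1. Gradient and query complexity. Our results hold under Assumptions 1 and 2.*

Section 2 fixes the setting. Section 3 states the theorems and derives them from a few lemmas. Section 4 constructs the hard targets. Sections 5 and 6 bound the speed at which general algorithms and HMC explore them. Section 7 treats the acceptance rate.

## 2 Preliminaries

### 2.1 Markov chain basics

A law $\mu_0$ is *$M$-warm* for $\mu$ if $\mu_0\le M\mu$. A kernel that preserves $\mu$ also preserves $M$-warmness and does not increase the total variation (TV) distance to $\mu$. The *lazy* version of a kernel stays in place with probability $1/2$. The mixing time $t_{\rm mix}(\epsilon,\mu_0,\mu)$ is the first iteration at which the TV distance is at most $\epsilon$.

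For a target $\mu\propto e^{-f}$, a *query* at $q$ returns the germ of $f$ at $q$. In particular, it returns the value and all existing derivatives. Algorithms may be randomized and adaptive.

### 2.2 HMC basics

An iteration from $q$ draws $p\sim\mathcal N(0,I_d)$ and applies the leapfrog map

$$q'=q+\eta p-\tfrac{\eta^2}{2}\nabla f(q),\qquad p'=p-\tfrac\eta2\big(\nabla f(q)+\nabla f(q')\big)$$

$K$ times. This map preserves volume, and the successive positions satisfy

$$q^{(i)}=q+i\eta p-\tfrac{i\eta^2}{2}\nabla f(q)-\eta^2\sum_{j=1}^{i-1}(i-j)\nabla f(q^{(j)}).\tag{1}$$

Let $\Delta$ be the change in $f(q)+|p|^2/2$. The endpoint is accepted with probability $\min\{1,e^{-\Delta}\}$, and the resulting kernel is $\mu$-reversible. We write $T=K\eta$ and $\bar T=\min\{1,T\}$.

**Schedules.** A *schedule* is a finite sequence $(K_t,\eta_t)_{t\le J}$. It may be random and may depend on $d,L,\psi,M,\epsilon$. It is independent of the target, the initial point, the momenta and the acceptance tests. Its *cost* is $\sum_tK_t$, and its *clock* is $\sum_tT_t\bar T_t$. A run of lazy HMC is a random schedule.

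**Gaussian targets.** For $f(q)=\omega^2q^2/2$, put $u=\omega q$ and $h=\omega\eta$. Then $K$ leapfrog steps act on $(u,p)$ by

$$\mathsf A=\begin{pmatrix}\alpha&\beta\\-(1-h^2/4)\beta&\alpha\end{pmatrix},\qquad \det\mathsf A=1,\qquad \Delta=\frac{h^2}{8}\big((\alpha u+\beta p)^2-u^2\big).\tag{2}$$

If $h<2$ and $\theta=2\arcsin(h/2)$, then $\alpha=\cos K\theta$ and $\beta=h\sin(K\theta)/\sin\theta$. If $h\ge2$, then $|\beta|\ge Kh$.

### 2.3 Notation

The letters $c,C$ denote positive universal constants. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm of a tensor, and $\|X\|_m=(\mathbb E|X|^m)^{1/m}$.

We use the Maurey–Pisier inequality [Pis86]: for standard Gaussian $p$, locally Lipschitz $F$ and $m\ge1$,

$$\|F(p)-\mathbb EF(p)\|_m\le C\sqrt m\,\|\nabla F(p)\|_m.\tag{3}$$

### 2.4 Regularity properties of the target

**Assumption 1.** The target is $\mu\propto e^{-f}$ with $f\in C^3(\mathbb R^d)$, and for all $q,v$,

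$$\|\nabla^2f(q)\|_{\rm op}\le L,\qquad \|\nabla^3f(q)[v,\cdot,\cdot]\|_F\le L^{3/2}|v|.$$

Every measurable partition $S_1,S_2,S_3$ of $\mathbb R^d$ satisfies $\mu(S_3)\ge\psi\operatorname{dist}(S_1,S_2)\mu(S_1)\mu(S_2)$.

This is the assumption of [CGJ23] with their parameter $\gamma$ equal to 1. Let $\mathcal C$ be the class of these targets. For $\kappa=L/\psi^2\ge2$, put

$$k=\lceil C_0\log(\kappa d)\rceil,\qquad \ell=\log(M/\epsilon),$$

where $C_0$ is a sufficiently large universal constant. We use throughout that $k$ is large.

**Assumption 2.** The parameters satisfy $\min\{\kappa,d\}\ge k^{10}$, $M\ge2$, $0<\epsilon\le1/10$ and $\ell\le d$.

## 3 Main results

Define the minimax gradient complexity of lazy HMC with fixed parameters by

$$G^*=\inf_{K,\eta}\ \sup_{\mu\in\mathcal C}\ \sup_{\mu_0\le M\mu}K\,t_{\rm mix}(\epsilon,\mu_0,\mu).$$

**Theorem 1 (Fixed parameters).** *Under Assumption 2,*

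$$G^*\ge k^{-16}\kappa\,d^{1/4}\ell^{5/4}.$$

*If also $\ell\le\sqrt d$, then*

$$G^*\le C\kappa\,d^{1/4}(\ell+k)^{1/4}\ell.$$

**Theorem 2 (State-independent schedules).** *Under Assumption 2, consider any schedule with expected cost at most*

$$k^{-16}\kappa\,d^{1/4}\ell^{3/4}.$$

*There are a target in $\mathcal C$ and an $M$-warm start for which HMC with this schedule has TV error greater than $\epsilon$.*

**Theorem 3 (All algorithms).** *Under Assumption 2 with $M=2$, consider any algorithm that always makes at most*

$$k^{-10}\kappa\log(1/\epsilon)$$

*queries. There is a target in $\mathcal C$ for which $\mathcal N(0,k^4L^{-1}I_d)$ is 2-warm and on which the algorithm has TV error greater than $\epsilon$.*

When $\ell=O(k)$, Theorems 1 and 2 give the rate $\tilde\Theta(\kappa d^{1/4})$ for both fixed and varying parameters. For larger $\ell$, we do not determine the best power of $\ell$ for schedules. Theorem 2 does not cover state-dependent tuning. Theorem 3 does, but it concerns a cap on the number of queries and not their expectation. We have not optimized the powers of $k$.

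**Main proof strategy.** We construct a set $A$ that has too much mass to ignore and is hard to reach. HMC needs a clock of about $\kappa\ell$ to reach it, and Gaussian coordinates limit the clock gained per gradient evaluation.

For the lower bounds, rescale space and step sizes so that $L=k^4$ and $\psi=k^2/\sqrt\kappa$. Put

$$\epsilon_0=\min\{\epsilon,1/M\},\qquad \ell_0=\log(1/\epsilon_0)\in[\ell/2,\ell].$$

Let $N$ be the largest odd integer with $k^6N^2\le\kappa$, and set

$$B=\lceil\ell_0/k^2\rceil,\qquad Q=\lfloor N^2/k\rfloor,\qquad Q_0=e^{k/10^6}.$$

There will be $B$ mazes of depth $N$, each requiring about $Q$ queries. Assumption 2 gives

$$Q\ge k^2,\qquad BQ\ge\frac{\kappa\ell}{4k^9},\qquad B\le\ell,\qquad Bk^2\le2d,\qquad Q_0\ge(\kappa d)^3.\tag{4}$$

For $\omega\in[1,2]^{d-Bk}$, let $\mathcal N_\omega=\bigotimes_i\mathcal N(0,\omega_i^{-2})$.

**Lemma 1 (Hard targets).** *There is a random pair $(\mu_x,A)$, taking finitely many values, with the following properties. For every realization and every $\omega$, the target $\mu=\mu_x\otimes\mathcal N_\omega$ belongs to $\mathcal C$, the law $\mu_0=\mathcal N(0,I_{Bk})\otimes\mathcal N_\omega$ is 2-warm, and*

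$$\mu(A)\ge\max\{1.5\,\epsilon_0,\ 15\,Q_0^{-B}\}.$$

In the next two lemmas, $\omega$ is arbitrary and probabilities include the choice of $(\mu_x,A)$.

**Lemma 2 (Query bound).** *An algorithm making at most $BQ/2$ queries makes a query in $A$ with probability at most $Q_0^{-B}$.*

**Lemma 3 (Clock bound).** *Run HMC from $\mu_0$ with a deterministic schedule of cost at most $Q_0-1$ and clock at most $k^{-5}BQ$. It ends in $A$ with probability at most $2Q_0^{-B}$.*

**Lemma 4 (Gaussian rejection).** *Fix $K$ and $\eta$.*

*(a) Let $\omega$ be uniform on $[1,2]$, and start the leapfrog trajectory for $\mathcal N(0,\omega^{-2})$ in stationarity. Then $\mathbb Ee^{-\Delta/2}\le\exp(-c\min\{1,\eta^4\bar T^2\})$.*

*(b) For some $\omega\in[1,2]$, HMC on $\mathcal N(0,\omega^{-2}I_d)$ has acceptance probability at most*

$$\exp\big(-c\sqrt{d\ell_0}\,\min\{1,\eta^2\bar T^2\}\big)$$

*from every point of the centered ball of mass $2\epsilon_0$.*

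**Lemma 5 (Acceptance rate control).** *Let $\mu\in\mathcal C$ with $L=1$. Suppose that $2\le m\le2\sqrt d$, $\eta^2\sqrt d\le1$ and $K\eta^3\sqrt{md}\le c$. In stationarity, $\mathbb P(\Delta>1/4)\le2Ke^{-m}$.*

### 3.1 Proof of Theorem 1

Call $(\mu,\mu_0,A)$ an *obstacle* for a schedule if $\mu\in\mathcal C$, $\mu_0$ is 2-warm, $\mu(A)\ge1.5\epsilon_0$, and the chain from $\mu_0$ ends in $A$ with probability at most $\mu(A)/4$.

**Lemma 6.** *If a schedule and its reversal each have an obstacle, then the schedule has TV error greater than $\epsilon$ for some target in $\mathcal C$ and some $M$-warm start.*

*Proof.* If $\epsilon_0=\epsilon$, the schedule's own obstacle gives error at least $\frac34\mu(A)>\epsilon$.

Otherwise $\epsilon_0=1/M$, and we use the obstacle for the reversal. The law $\mu(\cdot\mid A)$ is $M$-warm. Let $P$ be the transition operator of the schedule. By reversibility of each iteration, its adjoint $P^*$ in $L^2(\mu)$ is the operator of the reversal. The function $g=\frac12\,d\mu_0/d\mu$ takes values in $[0,1]$ and has mean $1/2$ under $\mu$. Its mean after running the schedule from $\mu(\cdot\mid A)$ is

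$$\frac{\langle\mathbf 1_A,Pg\rangle_\mu}{\mu(A)}=\frac{\langle P^*\mathbf 1_A,g\rangle_\mu}{\mu(A)}\le\frac18.$$

The error is therefore at least $3/8$. ∎

**Lower bound.** Fix $K,\eta$, let $G=k^{-16}\kappa d^{1/4}\ell^{5/4}$, and run $J=\lfloor G/K\rfloor$ lazy iterations. This schedule is its own reversal, so it suffices to find one obstacle.

Suppose first that $\eta\bar T\le k(d\ell)^{-1/4}$. By (4), the clock is at most

$$G\eta\bar T\le k^{-15}\kappa\ell\le k^{-5}BQ.$$

By Lemmas 1 and 3, some realization of the hard target is an obstacle.

Otherwise, take the Gaussian $\mu$ and the ball $A$ of Lemma 4(b), and let $\mu_0=\mu(\cdot\mid A^c)$. This Gaussian has isoperimetric coefficient at least $c\ge\psi$, so it belongs to $\mathcal C$. Its acceptance probability on $A$ is at most $e^{-ck^2}$. By warmness and reversibility, each iteration enters $A$ from $A^c$ with probability at most $2e^{-ck^2}\mu(A)$. Since $J\le Q_0$, this is again an obstacle.

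**Upper bound.** Rescale to $L=1$, so that $\psi\le1$. The conductance argument in [CGJ23, Section 3.1], together with their Lemmas 1 and 2, proves the following statement:

> If $\mu\in\mathcal C$, $K\eta=1/8$, and $\mathbb P(\Delta>1/4)\le c\psi\epsilon/M$ in stationarity, then lazy HMC has mixing time at most $C\psi^{-2}\log(M/\epsilon)$ from every $M$-warm start.

Take $m=\ell+k\le2\sqrt d$, $K=\lceil C(md)^{1/4}\rceil$ and $\eta=1/(8K)$. Lemma 5 gives

$$\mathbb P(\Delta>1/4)\le2Ke^{-k}\epsilon/M\le c\psi\epsilon/M.$$

The gradient complexity is therefore at most $CK\kappa\ell$. ∎

### 3.2 Proof of Theorem 2

Let $G=k^{-16}\kappa d^{1/4}\ell^{3/4}$. Reversal preserves cost, so by Lemma 6 it suffices to find an obstacle for each schedule of expected cost at most $G$. Use the hard target with independent uniform $\omega_i\in[1,2]$.

First fix a realization of the schedule with cost at most $100G$. Call an iteration *admissible* if $\eta^4\bar T^2\le Bk^{3/2}/d$. This threshold is at most 1 by (4).

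The energy error splits as $\Delta_x+\sum_i\Delta_i$ over the factors of the target. In stationarity these terms are independent, and volume preservation gives $\mathbb Ee^{-\Delta_x/2}\le(\mathbb Ee^{-\Delta_x})^{1/2}=1$. There are at least $d/2$ Gaussian coordinates, and $\min\{1,e^{-\Delta}\}\le e^{-\Delta/2}$. Warmness and Lemma 4(a) thus bound the acceptance probability of an inadmissible iteration, averaged over $\omega$, by $2e^{-cBk^{3/2}}$.

Except with probability $Q_0^{-B}$, all inadmissible proposals are therefore rejected. The chain then agrees with the chain that skips them and uses the same randomness in the other iterations.

An admissible iteration satisfies $\eta\bar T\le(\eta^4\bar T^2)^{1/4}\le k^{1/2}(\ell/d)^{1/4}$. Hence the admissible iterations have total clock at most

$$100\,G\,k^{1/2}(\ell/d)^{1/4}\le k^{-15}\kappa\ell\le k^{-5}BQ.$$

By Lemma 3, the full chain ends in $A$ with probability at most $3Q_0^{-B}$.

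Now average over the schedule. For some realization of the target, the probability of ending in $A$ with cost at most $100G$ is at most $3Q_0^{-B}\le\mu(A)/5$. The cost exceeds $100G$ with probability at most $1/100$. By warmness, those schedules contribute at most $\mu(A)/50$. This gives an obstacle. ∎

### 3.3 Proof of Theorem 3

Here $\epsilon_0=\epsilon$. Take all $\omega_i=1$, and count the output as one more query. By (4), the total is at most $BQ/2$. Lemmas 1 and 2 give a target on which the output lies in $A$ with probability at most $\mu(A)/15$. The error is at least $\frac{14}{15}\mu(A)>\epsilon$. Undoing the rescaling turns $\mu_0$ into $\mathcal N(0,k^4L^{-1}I_d)$. ∎

## 4 The hard targets

### 4.1 Construction

Set $r=2\sqrt k$, $R=100r$ and $n=\lceil Q_0^{10}\rceil$.

**One maze.** Take $N$ layers of $n$ vertices. Each vertex has two upward and two downward half-edges. Between consecutive layers, match the half-edges uniformly and independently.

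Give the vertices independent uniform *labels* in $\{\pm R/\sqrt k\}^k$. Draw one more such label $z$, the *key*. Attach the downward half-edges of layer 1 to the origin and the upward half-edges of layer $N$ to $z$. Draw every edge as a straight segment. Let $\nu$ be the law of a uniform point on a uniformly chosen edge.

The maze is *separated* if the labels $X,X'$ of any two different vertices, including the key, satisfy $|\langle X,X'\rangle|\le R^2/100$. By Hoeffding's inequality, this fails with probability at most $(nN+1)^2e^{-k/20000}\le1/2$. Take $B$ independent mazes, each conditioned to be separated, with measures $\nu_b$ and keys $z_b$.

**The density.** Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[4,\infty)$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^k$, and put

$$\bar\varphi(x)=\varphi(x)\,\chi(|x|^2/r^2)^k,\qquad \Theta_b=\frac1{4B}(\nu_b+\delta_{z_b})*\bar\varphi.$$

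The function $\bar\varphi$ is supported in $\{|x|\le2r\}$ and has mass between $0.9$ and $1$.

For $x=(x_1,\dots,x_B)\in(\mathbb R^k)^B$, define

$$u_j(x_j)=1-\chi\Big(\frac{|x_j-z_j|^2}{4r^2}\Big),\qquad \sigma_b(x)=\chi\Big(8\sum_{j<b}\frac{u_j(x_j)}{b-j}\Big)^k.$$

Thus $u_j=0$ within distance $2r$ of $z_j$, and $u_j=1$ beyond distance $4r$. The target and the hard set are

$$e^{-f(x,y)}=\mathcal N_\omega(y)\prod_{b=1}^B\big[\varphi(x_b)+\sigma_b(x)\Theta_b(x_b)\big],\qquad A=\{|x_b-z_b|\le2r\text{ for all }b\}.\tag{5}$$

The gate $\sigma_b$ hides maze $b$ unless, in every window of blocks ending at $b-1$, most blocks are near their keys. The harmonic weights are needed because the failure probability must be smaller than $\mu(A)$. At that probability an algorithm can guess many keys. With nearest-neighbor gates, each guess would let it work on another maze in parallel.

### 4.2 Smoothness

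Write $f=\frac12|x|^2+\frac12\sum_i\omega_i^2y_i^2-W(x)+\text{const}$. Subscripts on derivatives refer to blocks.

**Lemma 7.** *For $i\in\{1,2,3\}$, every block $j_1$ and every $x$,*

$$\sum_{j_2,\dots,j_i}\|\nabla^i_{j_1\dots j_i}W(x)\|_F\le\tfrac12k^{2i}.$$

*Moreover, $\nabla_jW(x)=0$ whenever $|x_j|>1.1R$.*

*Proof.* Let $t_b=\sqrt k\sum_{j<b}u_j(x_j)/(b-j)$. Then $W=\sum_b\Gamma_b(x_b,t_b)$, where

$$\Gamma_b=\log\Big(1+\frac1{4B}\int E_a\,(\nu_b+\delta_{z_b})(da)\Big),$$

$$E_a(x,t)=e^{\langle a,x\rangle-|a|^2/2}H_a(x,t)^k,\qquad H_a(x,t)=\chi(|x-a|^2/r^2)\,\chi(8t/\sqrt k).$$

The derivatives of $H_a$ and $u_j$ of orders 1, 2 and 3 have Frobenius norm at most $Ck^{-1/2}$. Since $|a|\le R$, the product rule gives

$$\|\nabla^iE_a\|_F\le Ck^{i/2}e^{\langle a,x\rangle-|a|^2/2}H_a^{k-3}.$$

On the support of $H_a$, the exponential is at most $e^{C_1k}$ with $C_1=R^2/k$, a universal constant. Considering $H_a\ge e^{-C_1}$ and $H_a<e^{-C_1}$ separately gives

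$$H_a^{k-3}\le e^{3C_1}\big(H_a^k+e^{-C_1k}\big).$$

Hence $\|\nabla^iE_a\|_F\le Ck^{i/2}(1+E_a)$. Integrating in $a$ and differentiating the logarithm yields $\|\nabla^i\Gamma_b\|_F\le Ck^{i/2}$.

Set $a_{bb}=1$, $a_{bj}=1/(b-j)$ for $j<b$, and $a_{bj}=0$ for $j>b$. The chain rule gives

$$\|\nabla^i_{j_1\dots j_i}W\|_F\le Ck^{i/2}\sum_b\ \prod_{j\in\{j_1,\dots,j_i\}}a_{bj},$$

where repeated indices appear once in the product. The row and column sums of $(a_{bj})$ are at most $2+\log B\le k$. Summing over $j_2,\dots,j_i$ gives $Ck^{3i/2}\le k^{2i}/2$.

Finally, $\Theta_j=0$ and $u_j=1$ outside the ball of radius $1.04R$. ∎

### 4.3 Proof of Lemma 1

**Derivative bounds.** Lemma 7 and the Schur test give $\|\nabla^2f\|_{\rm op}\le k^4=L$. With $c_{ijl}=\|\nabla^3_{ijl}W\|_F$, Cauchy–Schwarz gives

$$\|\nabla^3f[v,\cdot,\cdot]\|_F^2\le\sum_{i,j}\Big(\sum_lc_{ijl}\Big)\Big(\sum_lc_{ijl}|v_l|^2\Big)\le k^{12}|v|^2=L^3|v|^2.$$

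**Warmness and mass.** Let $m_b$ be the measure with density (5), but with $\Theta_j$ replaced by zero for $j>b$. Then $m_0=\mu_0$ and $m_B=Z\mu$, where $Z$ is the normalizing constant. Integrating the blocks from last to first gives $Z\le(1+\frac1{2B})^B<2$. Thus $\mu_0\le2\mu$.

All gates equal 1 on $A$, so

$$\mu(A)\ge\Big(\frac{0.9}{4B+2}\Big)^B\ge(0.15/B)^B\ge15\,Q_0^{-B}.$$

If $B=1$, then $\mu(A)\ge0.15\ge1.5\epsilon_0$. If $B\ge2$, then $B\le2\ell_0/k^2$, so $\mu(A)\ge e^{-Bk}\ge\sqrt{\epsilon_0}\ge1.5\epsilon_0$.

**Isoperimetry.** The edges of a maze split into $2n$ upward paths from $0$ to its key. Parametrize each path $\zeta$ by $[0,1]$, spending equal time on each edge. Its speed is at most $V=2R(N+1)$. For bounded Lipschitz $g\ge0$ and almost every $\xi$,

$$g(\zeta(t)+\xi)\le g(\xi)+V\int_0^1|\nabla g|(\zeta(s)+\xi)\,ds.$$

Integrate against $\bar\varphi(\xi)$ and average over the paths, once with $t$ uniform and once with $t=1$. Adding the two inequalities gives

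$$\int g\,\Theta_b\le\frac1{2B}\int g\,\varphi+2V\int|\nabla g|\,\Theta_b.$$

The gate $\sigma_b$ lies in $[0,1]$ and depends only on earlier blocks. Applying this inequality in block $b$ therefore gives, for $g\ge0$ on $\mathbb R^d$,

$$m_b(g)\le\Big(1+\frac1{2B}\Big)m_{b-1}(g)+2V\,(m_b-m_{b-1})(|\nabla g|).$$

Iterating, $m_B(g)\le2\mu_0(g)+4Vm_B(|\nabla g|)$. Apply this to $|g-\mu_0(g)|$ and use (3) with $m=1$ for $\mu_0$, whose covariance is at most $I_d$. We obtain

$$\inf_a\mu(|g-a|)\le(C+4V)\,\mu(|\nabla g|)\le kN\,\mu(|\nabla g|).$$

For a partition with $\rho=\operatorname{dist}(S_1,S_2)>0$, take $g=\min\{1,\operatorname{dist}(\cdot,S_1)/\rho\}$. The left side is at least $\min\{\mu(S_1),\mu(S_2)\}$, and $|\nabla g|\le\mathbf 1_{S_3}/\rho$ almost everywhere. The isoperimetric coefficient is thus at least $1/(kN)\ge\psi$. ∎

## 5 Exploring the mazes by queries

### 5.1 One maze

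Consider a game against one separated maze, with two kinds of move.

- A *test* at $x\in\mathbb R^k$ asks whether $|x-z|\le4r$.
- A *probe* at $x$, with $|x|\le1.1R$, returns $\nu*\bar\varphi$ on the open ball of radius $r$ around $x$.

The player wins if a test succeeds within a budget of $Q_0$ tests and $Q$ probes.

**Lemma 8.** *Every player wins with probability at most $Q_0^{-5}$.*

We reduce this game to graph exploration. An *explorer* initially knows the vertices of layer 1. *Expanding* a known vertex reveals its edges and neighbors. New neighbors are named in uniformly random order, and their layers are not disclosed. The following lemma is proved in Appendix A.

**Lemma 9.** *With at most $s$ expansions, an explorer discovers a vertex of layer $N$ with probability at most $18s^2/n+6s\,e^{-N^2/(72s)}$.*

*Proof of Lemma 8.* Say that $x$ *touches* a label $X$ if $|x|\le1.2R$ and $\langle x,X\rangle\ge0.4R^2$. Three facts hold in a separated maze.

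1. A point touches at most nine labels. The sum of ten labels has norm at most $\sqrt{10.9}\,R$, and $1.2\sqrt{10.9}<4$.
2. A point within $3r$ of a segment joining two labels touches one of them. Writing it as $(1-t)X+tX'+\xi$ with $t\le1/2$ and $|\xi|\le3r$, its inner product with $X$ is at least $(0.5-0.005-0.03)R^2$.
3. A successful test touches the key.

Now simulate the player with an explorer in the unconditioned maze. Answer every test negatively. At a probe, find the known vertices whose labels are touched. Stop if there are more than nine, and otherwise expand them. Compute the answer from their edges and the edges at the origin. Also stop if layer $N$ is reached.

Labels are independent of the graph, so they can be treated as the explorer's own randomness. Lemma 9 therefore applies with $s=9Q$.

Before each move, the key and the labels of unknown vertices are independent of the history. By Hoeffding's inequality, the move touches any given one of them with probability at most $e^{-k/18}$.

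Suppose that the maze is separated, no move touches an unknown label, and layer $N$ is not reached. By the three facts, all simulated answers are then correct and the player loses. Conditioning on separation at most doubles probabilities, so the winning probability is at most

$$2\Big[2Q_0(nN+1)e^{-k/18}+\frac{18(9Q)^2}{n}+54Q\,e^{-k/648}\Big]\le Q_0^{-5}.$$

The last step uses $N,Q\le Q_0=e^{k/10^6}$. ∎

### 5.2 The chain of mazes

We answer each query $(x,y)$ to $f$ by playing the $B$ games as follows.

1. Test $x_b$ in every unopened block. If the test succeeds, declare the block *open* and reveal its whole maze.
2. Call block $b$ *exposed* if $\sum_{j<b,\ j\text{ unopened}}(b-j)^{-1}<1/2$. An exposed block remains exposed.
3. In each exposed, unopened block, probe at $x_b$, unless $|x_b|>1.1R$ or $x_b$ is at distance less than $r$ from an earlier probe in that block.

These moves determine the germ of $f$. Indeed, in an unopened block, $u_b=1$ and $\bar\varphi(\cdot-z_b)=0$ near the query. All gates are therefore known, and the gates of unexposed blocks vanish near the query. The probes supply the remaining terms.

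**Lemma 10.** *For an algorithm making at most $Q_0$ queries, the following holds with probability at least $1-Q_0^{-B}$. If some query lies in $A$, then there is a set $D$ of at least $B/2$ blocks such that each $b\in D$ is probed more than $Q$ times, and only while it is the smallest unopened element of $D$.*

*Proof.* Let $S$ be the set of blocks opened after at most $Q$ probes.

*The set $S$ is small.* Fix a set of blocks $S_0$. Condition on the algorithm's randomness and on the mazes outside $S_0$. For $b\in S_0$, let $V_b$ be the best conditional probability of winning game $b$, given the moves and answers in that game so far. Set it to 1 after a win, and to 0 if the budget is exceeded first. There are finitely many mazes, so these values are well defined.

Given the full transcript, the mazes remain independent, and each is conditioned only on its own answers. A move in game $b$ changes only $V_b$ and does not increase it in conditional expectation. Revealing an opened maze changes none of the values. Hence $\prod_{b\in S_0}V_b$ is a supermartingale, and Lemma 8 gives $\mathbb P(S_0\subseteq S)\le Q_0^{-5|S_0|}$. Consequently,

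$$\mathbb P(|S|>B/4)\le2^BQ_0^{-5B/4}\le Q_0^{-B}.$$

*Most blocks are solved in order.* Suppose that $|S|\le B/4$ and some query lies in $A$. Then all blocks are eventually opened. Define

$$D=\big\{b:\ |S\cap[b,j]|<\tfrac12(j-b+1)\text{ for every }b\le j\le B\big\}.$$

Scanning from left to right covers the complement of $D$ by disjoint intervals in which $S$ has density at least $1/2$. Thus $|D|\ge B-2|S|\ge B/2$. Since $D\cap S=\emptyset$, every block of $D$ is probed more than $Q$ times.

It remains to show that no later block is exposed while $b\in D$ is unopened. Otherwise, let $b'>b$ be the smallest exposed block at such a moment. The blocks strictly between $b$ and $b'$ have never been probed, so the open ones belong to $S$. More than half of the blocks in $[b,b'-1]$ are therefore unopened. Each has weight at least $1/(b'-b)$ in the exposure condition for $b'$, which is a contradiction. ∎

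*Proof of Lemma 2.* On the event of Lemma 10, reaching $A$ requires more than $BQ/2$ probes to $D$. Each query causes at most one of them. ∎

## 6 Exploring the mazes by HMC

HMC is an algorithm that queries its initial point and its leapfrog positions. We bound the resulting probes in terms of the clock. The estimates must hold from every state, because states with unusually large energy cannot be discarded at probability $Q_0^{-B}$.

### 6.1 Intermediate results

A *window* is a sequence of consecutive leapfrog positions from one iteration that spans time at most $k^{-2}$.

**Lemma 11.** *A window causes at most $C$ probes in each block, whatever the positions and momenta.*

*Proof.* Let $x^{(0)},\dots,x^{(m)}$ be the positions of the block. We may assume $m\ge2$, so that $\eta\le k^{-2}$. By Lemma 7,

$$x^{(i+1)}=(2-\eta^2)x^{(i)}-x^{(i-1)}+\eta^2e_i,\qquad |e_i|\le k^2.$$

The homogeneous solution with the same first two terms lies in their linear span. The fundamental solution $\sin(i\theta)/\sin\theta$ has absolute value at most $i$. Every $x^{(i)}$ is therefore within $(m\eta)^2k^2\le1$ of a fixed two-dimensional subspace.

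The probe points are $r$-separated and have norm at most $110r$. Their projections are $(r-2)$-separated points in a disc of radius $110r$, so there are at most $C$ of them. ∎

Call an iteration *short* if $T\le k^{-2}$, and *long* otherwise. Let $\mathcal E$ be the event that its initial momentum satisfies $|p_j|\le r$ in all $B$ blocks. Gaussian concentration gives $\mathbb P(\mathcal E^c)\le Be^{-k/2}$.

**Lemma 12.** *Consider a short iteration from any state.*

*(a) If $|x_b|>2R$, then on $\mathcal E$ the trajectory of block $b$ stays outside the ball of radius $1.1R$ and depends only on $(x_b,p_b)$.*

*(b) If $|x_b|\le3R$, then on $\mathcal E$ this trajectory stays within $2rT$ of $x_b$. The state $x^+$ after the acceptance test satisfies*

$$\big|\mathbb E[(x_b^+-x_b)\mathbf 1_{\mathcal E}]\big|\le k^4T^2.$$

*Proof.* (a) For the purely harmonic force, (2) gives positions $\alpha_ix_b+\beta_ip_b$ with $\alpha_i\ge1-T^2/2$ and $|\beta_i|\le T$. These stay outside the ball of radius $1.1R$, where $\nabla_bW=0$. They are therefore the true positions.

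(b) Call a block *active* if its initial norm is at most $3R$. The force on a block of norm at most $4R$ is at most $2k^2$. Induction in (1) shows that, on $\mathcal E$, each active block $j$ satisfies

$$|x_j^{(i)}-x_j-i\eta p_j|\le k^2T^2,\qquad |p_j^{(i)}-p_j|\le2k^2T.\tag{6}$$

This proves the first claim, and also gives $|p_j^{(i)}|\le2r$.

To bound the drift caused by the acceptance test, differentiate the trajectory with respect to $p_b$ in a unit direction $e$. Denote this derivative by a dot. By Lemma 7, $\nabla_x^2f$ has operator norm at most $k^4$ for the norm $|v|_*=\sum_j|v_j|$. Since $k^4T^2\le1$, induction in (1) gives

$$|\dot x^{(i)}|_*\le2T,\qquad |\dot p^{(K)}-e|_*\le2k^4T^2.$$

The derivative vanishes in the $y$ coordinates and, by (a), in inactive blocks. Hence

$$\dot\Delta=\sum_{j\text{ active}}\Big[\langle\nabla_jf(q^{(K)}),\dot x_j^{(K)}\rangle+\langle p_j^{(K)},(\dot p^{(K)}-e)_j\rangle\Big]+\langle p_b^{(K)}-p_b,e\rangle,$$

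and $|\dot\Delta|\le4k^2T+4rk^4T^2+2k^2T\le5rk^2T$.

On $\mathcal E$, replacing $p_b$ by $-p_b$ thus changes the acceptance probability by at most $10r^2k^2T$. This reflection preserves $\mathcal E$ and the momentum law. With (6), the drift is at most $5r^3k^2T^2+k^2T^2\le k^4T^2$. ∎

### 6.2 Proof of Lemma 3

Fix the mazes and a set $D$ of blocks. Call its smallest unopened element the *leader*. We count the probes made to the leader until all of $D$ is open. Let $\tau\le k^{-5}BQ$ be the clock.

**Long iterations.** A long iteration splits into at most $2k^2T\le2k^4T\bar T$ windows. Counting the initial query as one window, this gives at most $2k^4\tau+1$ windows.

**Short iterations.** Group the short iterations into *epochs*. An epoch begins at the first short iteration not yet assigned. Let $b$ be the leader at that time. The epoch's *anchor* is the value of $x_b$ at the first time one of its iterations starts with $|x_b|\le2R$, if this happens.

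Call an iteration *bad* if $\mathcal E$ fails, or if the anchor has been set and the iteration ends with $x_b$ more than $r/4$ from it. The epoch ends with the first iteration that

- is bad,
- changes the leader,
- brings the epoch's clock to at least $k^{-4}$, or
- is not followed by a short iteration.

Each epoch has clock at most $2k^{-4}$. At most $B+2k^4\tau+1$ epochs end without a bad iteration.

Conditionally on the past, an epoch ends badly with probability at most $1/2$. Indeed, $\mathcal E$ fails during the epoch with probability at most $Q_0Be^{-k/2}$. After the anchor is set, apply Lemma 12(b) to the increments $(x_b^+-x_b)\mathbf 1_{\mathcal E}$. Their conditional means have total norm at most $2\le r/8$. Their martingale part has second moment at most $8r^2k^{-4}$. By Doob's inequality, its norm ever exceeds $r/8$ with probability at most $512k^{-4}$.

**Counting probes.** Before the last iteration of an epoch, every query has $|x_b|>1.1R$ or has $x_b$ at distance less than $r/2$ from the anchor. These queries cause at most one probe to $b$. The last iteration is a single window. The leader changes at most $B$ times, so Lemma 11 gives

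$$\#\{\text{probes to the leader}\}\le C\big(\#\{\text{epochs}\}+k^4\tau+B\big).$$

We have $k^4\tau+B\le2BQ/k$. If the left side is at least $BQ/2$, there are thus at least $m=\lceil cBQ\rceil$ epochs, and at least $3m/4$ of the first $m$ end badly. Azuma's inequality bounds the probability of this by $e^{-m/8}$.

Since $Q\ge k^2$, a union bound over $D$ gives $2^Be^{-m/8}\le Q_0^{-B}$. The final state of HMC is a queried point, so Lemma 10 completes the proof. ∎

## 7 Acceptance rate

### 7.1 Proof of Lemma 4

We first show that, for $\omega$ uniform on $[1,2]$, the coefficient in (2) satisfies

$$\mathbb P(|\beta|\ge c\bar T)\ge1/16.\tag{7}$$

If $\eta\ge4/3$, then $h\ge2$ for $\omega\ge3/2$, which proves (7). Otherwise, restrict to $\omega\in[1,5/4]$. There $h\le5/3$, $|\beta|\ge|\sin K\theta|$, and $d(K\theta)/d\omega\in[T,2T]$. Thus $K\theta$ ranges over an interval of length at least $T/4$. On at least half of that interval, $|\sin|\ge c\bar T$. The corresponding frequencies have measure at least $(T/8)/(2T)=1/16$.

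(a) Given $\omega$, Gaussian integration in (2) yields

$$\mathbb Ee^{-\Delta/2}=\det\Big(\frac{I+\mathsf A^\top\mathsf A}{2}\Big)^{-1/2}=\Big(1+\frac{h^4\beta^2}{64}\Big)^{-1/2}.$$

Average over $\omega$ using (7), $h\ge\eta$, and $1-(1+v)^{-1/2}\ge c\min\{1,v\}$.

(b) Choose $\omega$ with $|\beta|\ge c\bar T$, and put $w=h^2\beta^2/4$. For fixed $u=\omega q\in\mathbb R^d$, integration over $p$ gives

$$\mathbb E_pe^{-\Delta}=(1+w)^{-d/2}\exp\Big(\frac{w|u|^2}{2(1+w)}\Big)\le\exp\Big(-\frac{w\,(d-|u|^2)}{2(1+w)}\Big).\tag{8}$$

Let $t=\frac14\sqrt{\ell_0/d}$. The ball $\{|u|^2\le(1-t)d\}$ has probability at least $1/2$ under $\mathcal N(0,(1-t)I_d)$, because a chi-square median is below its mean. The likelihood ratio of this law to $\mathcal N(0,I_d)$ has second moment $(1-t^2)^{-d/2}\le e^{t^2d}$.

By Cauchy–Schwarz, the ball has standard Gaussian mass at least $\frac14\epsilon_0^{1/16}$. This is at least $2\epsilon_0$, since $\epsilon_0\le1/10$. Hence $d-|u|^2\ge\sqrt{d\ell_0}/4$ on the centered ball of mass $2\epsilon_0$, and (8) gives the claim. ∎

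### 7.2 Proof of Lemma 5

We follow the comparison with the exact flow in [CGJ23]. The gain comes from the next estimate, proved in Appendix B. Its second bound replaces the factor $m^{3/2}$ in their Lemma 12 by $m^{1/2}$.

**Lemma 13.** *Let $\mathsf T$ be a symmetric 3-tensor with $\|\mathsf T[v,\cdot,\cdot]\|_F\le|v|$ for all $v$. For standard Gaussian $p$ and $1\le m\le6\sqrt d$,*

$$\|\mathsf T[p,p,\cdot]\|_m\le C\sqrt d,\qquad \|\mathsf T[p,p,p]\|_m\le C\sqrt{md}.$$

**One step.** Let $(q_t,p_t)$ be the exact Hamiltonian flow started in stationarity, and put $g_t=\nabla f(q_t)$. Then

$$g_t'=\nabla^2f(q_t)p_t,\qquad g_t''=\nabla^3f(q_t)[p_t,p_t,\cdot]-\nabla^2f(q_t)g_t.$$

We use the bound $\|g_t\|_{2j}^2\le d+2j-2$ for integers $j\ge1$ [CGJ23, Lemma 9]. Together with stationarity and Lemma 13, it shows that $p_t,g_t,g_t',g_t''$ have $L^{3m}$ norm at most $C\sqrt d$. Given $q_t$, the variable $g_t\cdot g_t'$ is centered Gaussian with variance at most $|g_t|^2$. Therefore

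$$\|g_t\cdot g_t'\|_m+\|p_t\cdot g_t''\|_m\le C\sqrt{md}.\tag{9}$$

Let $(\hat q,\hat p)$ be one leapfrog step from $(q_0,p_0)$. Then $\hat q=q_\eta+a$ and $\hat p=p_\eta+e-\frac\eta2(\nabla f(\hat q)-g_\eta)$, where

$$a=\int_0^\eta\frac{(\eta-t)^2}{2}g_t'\,dt,\qquad e=-\int_0^\eta\frac{t(\eta-t)}{2}g_t''\,dt.$$

The exact flow conserves energy. Taylor expansion gives the one-step error

$$\Delta_1=\big(g_\eta-\tfrac\eta2g_\eta'\big)\cdot a+p_\eta\cdot e+O\big(|a|^2+|e|^2+\eta|p_\eta||a|^2\big).$$

The remainder has $L^m$ norm at most $C(\eta^6d+\eta^7d^{3/2})\le C\eta^5d$.

Inside the integrals, replace $g_\eta-\frac\eta2g_\eta'$ by $g_t+(\frac\eta2-t)g_t'$, and replace $p_\eta$ by $p_t-(\eta-t)g_t$. Each replacement has error $O(\eta^2\sqrt d)$ in $L^{2m}$. With $w(t)=t(\eta-t)^2/2$, integration by parts gives

$$\int_0^\eta w\,g_t\cdot g_t''\,dt=-\int_0^\eta\big(w'\,g_t\cdot g_t'+w|g_t'|^2\big)\,dt.$$

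Up to an error $O(\eta^5d)$ in $L^m$, we obtain

$$\Delta_1=\int_0^\eta\Big[\Big(\frac{(\eta-t)^2}{2}-w'\Big)g_t\cdot g_t'-\frac{t(\eta-t)}{2}\,p_t\cdot g_t''+(\eta-t)^2\Big(\frac\eta4-t\Big)|g_t'|^2\Big]dt.$$

The last weight integrates to zero, and $\big\||g_t'|^2-|g_0'|^2\big\|_m\le C\eta d$. The last term is thus also $O(\eta^5d)$. By (9) and $\eta^2\sqrt d\le1$,

$$\|\Delta_1\|_m\le C\eta^3\sqrt{md}.$$

**The whole trajectory.** We use the approximate invariance argument of [CGJ23]. If $\Delta>1/4$, there is a first step $j$ whose error exceeds $1/(4K)$ in absolute value. Before this step the energy has changed by at most $1/4$. By volume preservation, the probability that $j$ is this first step is at most

$$e^{1/4}\,\mathbb P\big(|\Delta_1|>\tfrac1{4K}\big)\le2\big(CK\eta^3\sqrt{md}\big)^m\le2e^{-m}.$$

Summing over $j\le K$ proves the lemma. ∎

## References

[AGS24] S. Apers, S. Gribling, D. Szilágyi. Hamiltonian Monte Carlo for efficient Gaussian sampling: long and random steps. *JMLR*, 2024.

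[BPRSS13] A. Beskos, N. Pillai, G. Roberts, J. M. Sanz-Serna, A. Stuart. Optimal tuning of the hybrid Monte Carlo algorithm. *Bernoulli*, 2013.

[BR26] N. Bou-Rabee. Breaking resonance: square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo. arXiv:2611.32322.

[CCDFGS03] A. Childs, R. Cleve, E. Deotto, E. Farhi, S. Gutmann, D. Spielman. Exponential algorithmic speedup by a quantum walk. *STOC*, 2003.

[CDHS20] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[CDLLN23] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599.

[CGJ23] Y. Chen, K. Gatmiry, M. Jiang. When does Metropolized Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm? arXiv, 2023. Numbering refers to the revised version.

[CLACLR21] S. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic, P. Rigollet. Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. *COLT*, 2021.

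[HZ25] Y. He, C. Zhang. On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200.

[LST21] Y. T. Lee, R. Shen, K. Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. *NeurIPS*, 2021.

[Nea11] R. Neal. MCMC using Hamiltonian dynamics. *Handbook of Markov Chain Monte Carlo*, 2011.

[Obe26] S. Oberdörster. High-probability uniform mixing via Dobrushin contraction and accelerated Hamiltonian Monte Carlo. arXiv:2611.21305.

[Pis86] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206, 1986.

[Sha03] R. Shaltiel. Towards proving strong direct product theorems. *Computational Complexity*, 2003.

[WSC22] K. Wu, S. Schmidler, Y. Chen. Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling. *JMLR*, 2022.

[ZS26] H. Zhou, T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.

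## Appendix A. Additional proof for the exploration bound

*Proof of Lemma 9.* We may assume $3s\le n$. Reveal the matchings only when an expansion needs them. A *collision* occurs if a half-edge is matched to an already known vertex outside layer 1, including a vertex discovered in the same expansion.

Up to the first collision, at most $3s$ half-edges are drawn. Each has at least $2n-3s\ge n$ possible partners, of which at most $6s$ cause a collision. The collision probability is therefore at most $18s^2/n$.

In the absence of collisions, each discovered vertex outside layer 1 has a unique parent. Write $N=2m-1$. Call a vertex *deep* if it or one of its ancestors lies in layer $m$.

Until a collision occurs or a deep vertex finds a neighbor in layer 1 or $N$, expanding a new deep vertex always shows three new children. Two continue in the direction by which that vertex was reached, and one reverses it. The reversing child is uniform among the three names.

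Couple the exploration with an ideal process that has no collisions and in which deep vertices always have three new children, with layer numbers allowed to range over $\mathbb Z$. The two processes agree until one of the events just listed. In the ideal process, the choices of reversing children at deep vertices never affect what the explorer sees. They remain independent and uniform given the explorer's whole view and the layers of the non-deep vertices and their children.

Fix a discovered deep vertex, and follow the line of descent from its first ancestor in layer $m$. The layer increments $\varepsilon_i\in\{\pm1\}$ form a Markov chain with $\varepsilon_0=1$ and $\mathbb E[\varepsilon_i\mid\varepsilon_{i-1}]=\varepsilon_{i-1}/3$. Thus

$$Y_j=\sum_{i=1}^j\varepsilon_i+\tfrac12\varepsilon_j$$

is a martingale with increments bounded by 2.

The line has length at most $s$. Ending in layer 1 or $N$ requires $|Y_j-Y_0|\ge m-2\ge N/3$. By Azuma's inequality, this has probability at most $2e^{-N^2/(72s)}$. A union bound over at most $3s$ discovered vertices completes the proof. ∎

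## Appendix B. Additional proof for the acceptance rate

*Proof of Lemma 13.* Let $\mathsf T_i=\mathsf T[e_i,\cdot,\cdot]$, and define

$$F_1=\Big\|\sum_ip_i\mathsf T_i\Big\|_{\rm op},\qquad F_2=|\mathsf T[p,p,\cdot]|,\qquad F_3=\mathsf T[p,p,p].$$

Almost everywhere, $|\nabla F_1|\le1$, $|\nabla F_2|\le2F_1$ and $|\nabla F_3|=3F_2$.

The hypothesis gives $\sum_i\mathsf T_i^2\preceq I_d$. Wick's formula and the inequality $\operatorname{tr}(\mathsf T_i\mathsf T_j\mathsf T_i\mathsf T_j)\le\operatorname{tr}(\mathsf T_i^2\mathsf T_j^2)$ yield

$$\mathbb EF_1^4\le3\operatorname{tr}\Big[\Big(\sum_i\mathsf T_i^2\Big)^2\Big]\le3d.$$

By (3), $\|F_1\|_m\le C(d^{1/4}+\sqrt m)\le Cd^{1/4}$.

Next, $|\operatorname{tr}\mathsf T[v,\cdot,\cdot]|\le\sqrt d\,|v|$, so

$$\mathbb EF_2^2=\sum_i(\operatorname{tr}\mathsf T_i)^2+2\sum_i\|\mathsf T_i\|_F^2\le3d.$$

A second use of (3) gives $\|F_2\|_m\le C(\sqrt d+\sqrt m\,d^{1/4})\le C\sqrt d$. Since $\mathbb EF_3=0$, a third use gives $\|F_3\|_m\le C\sqrt{md}$. ∎
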